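# Randomized Pessimism for Learning to Rank with Unidentifiable Position Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pessimistic off-policy rankers sort items by lower confidence bounds on their attraction probabilities. These bounds depend on the position bias, which the log of a deterministic ranker cannot identify. We ask what fraction of the optimal value can be guaranteed anyway. For any set $\mathcal P$ of candidate position biases, we give a randomized ranker that attains a fraction $1/N(\mathcal P)$ of the value of every list whose items are logged often, where $N(\mathcal P)$ is defined by a variational formula. For fixed position weights, no algorithm guarantees more. Suppose that examination is only known to decrease along the list, by a total factor of at most $\kappa$. Then the optimal fraction of expected clicks for long lists is exactly $(1-1/\kappa)/\log\kappa$. It drops to $\Theta(\kappa^{-1/2})$ without randomization, and to $1/\kappa$ when items are sorted using a guessed bias. We also treat partially randomized logs, unknown click models, estimated biases, and power laws.

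## 1 Introduction

Off-policy learning to rank selects a list of items from clicks logged by another ranker. Some items are logged much more often than others, so Cief et al. [5] proposed ranking by *lower confidence bounds (LCBs)* on attraction probabilities. Their error depends only on how often the items of the optimal list are observed.

Their analysis takes the position parameters of the click model as known. This matters because logging policies often keep each item at one position. A low click rate may then come from a poor item or from a rarely examined position, and more data do not separate the two. Prior work determines when this failure occurs [3, 16]. To our knowledge, nobody has asked how much of the optimal value can still be secured when it does.

As an example, let two items have click rates $0.2$ and $0.1$ at positions $1$ and $2$. Suppose that the first position is always examined, and the second with a probability between $1/4$ and $1$. The second item is then between half and twice as attractive as the first. If we can recommend only one, either choice may lose half of the clicks. A fair coin loses at most a quarter in expectation.

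We turn this observation into an optimal method. Our contributions are:

- We propose *randomized pessimism*, which fills each position by a lottery computed from LCBs. It has a finite-sample guarantee for any set of candidate biases, and needs no randomization in the log.
- We prove a matching lower bound, and compute the optimal fraction for four kinds of prior knowledge. We also quantify the identifiability theorem of Chen et al. [3]. If the log splits the positions into $C$ unconnected groups, the optimal fraction of clicks for long lists is $\frac1C\sum_{d=0}^{C-1}\kappa^{-d/C}$.
- We show that randomization is essential. The factor lost is logarithmic in $\kappa$ with it, and of order $\sqrt\kappa$ without it.

## 2 Related Work

**Pessimistic Ranking:** The closest work is that of Cief et al. [5]. Liu et al. [14] give nearly optimal bounds for offline combinatorial bandits, including ranking, when the log records which items were examined. Gupta et al. [8] derive safe ranking objectives from known examination probabilities. Tanaka et al. [19] evaluate rankers from deterministic logs, given accurate click probabilities under the new policy. None of these assumptions is available in our setting.

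**Unknown Position Bias:** Position bias can be estimated by swapping items [9], or from items that happen to be logged at several positions [1]. Oosterhuis [16] shows that a perfect fit to clicks can give wrong relevances. Chen et al. [3] join two positions when they share an item, and prove that relevance is identifiable if and only if this graph is connected. They repair a disconnected graph by collecting new data or by assuming that some positions are examined equally often. We do neither.

**Decisions Under Ambiguity:** Randomization is known to help under partial identification [15]. Kallus and Zhou [10] minimize worst-case regret against a baseline over a set of propensities. Goldberg et al. [7] compute maximin lotteries for selecting top items from quality intervals. These works solve a given instance, whereas we determine the ratio that can be guaranteed over all logs. A gap between square-root and logarithmic ratios, like ours, occurs in online search [6]. Our quantity $N(\mathcal P)$ is a supremum of Shtarkov sums [18], which also give the maximin ratio in portfolio selection [17]. Two of our closed forms are instances of the diversity and magnitude of Leinster and coauthors [11, 12, 13].

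## 3 Setting

We fix one context, such as a query, and omit it from the notation. Let $\mathcal E$ be a finite set of items, and let $A=(a_1,\dots,a_K)$ denote a list of $K$ distinct items. Item $a$ has an unknown *attraction probability* $\theta_a\in[0,1]$.

In round $t\in[n]$, the logging policy shows a list $(a_{t,1},\dots,a_{t,K})$ and records clicks $Y_{t,k}\in\{0,1\}$. Each impression belongs to an observed *slot* $s_{t,k}\in[S]$. Unless stated otherwise, the slot is the position, so that $s_{t,k}=k$ and $S=K$. Given all lists and slots, the rounds are independent and

$$\mathbb P(Y_{t,k}=1)=p_{s_{t,k}}\,\theta_{a_{t,k}}.$$

Clicks within a round may be dependent. We know only that the vector $p$ of *examination probabilities* lies in a set $\mathcal P\subseteq(0,1]^S$.

The *value* of a list is either

$$V(A)=\sum_{k=1}^K\omega_k\theta_{a_k}\qquad\text{or}\qquad V(A)=1-\prod_{k=1}^K(1-\omega_k\theta_{a_k}),\tag{1}$$

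with weights $1\ge\omega_1\ge\dots\ge\omega_K\ge0$ and $\omega_1>0$. This covers the three click models [4] studied in [5], with positions ordered by importance. The sum with $\omega=p$ is the expected number of clicks in the *position-based model (PBM)*. The product is the value in the *cascade model (CM)* when $\omega_k=1$. It is the value in the *dependent-click model (DCM)* when $\omega_k$ is the probability of leaving after a click at position $k$. The sum also covers discounted cumulative gain.

Let $A_*$ maximize $V$. Our goal is a possibly random list $\hat A$ whose expected value is as large a fraction of $V(A_*)$ as possible. Logarithms are natural, and $1/p$ denotes the coordinatewise inverse.

## 4 Randomized Pessimism

The log does not determine $\theta_a$, but it does determine the click probability $p_s\theta_a$. Let item $a$ be shown $n_{a,s}$ times in slot $s$, with empirical click rate $\hat\mu_{a,s}$. For $\delta\in(0,1)$, define

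$$c(a,s)=\sqrt{\frac{\log(2S|\mathcal E|/\delta)}{2n_{a,s}}},\qquad L(a,s)=\max\{\hat\mu_{a,s}-c(a,s),0\},\qquad U(a,s)=\hat\mu_{a,s}+c(a,s).$$

If $n_{a,s}=0$, we set $L=0$ and $c=U=\infty$. A candidate $q\in\mathcal P$ turns $L(a,s)$ into an LCB $L(a,s)/q_s$ on $\theta_a$. Different candidates favor different items, so we draw an item that does well on average under each of them.

**Algorithm 1** (Randomized pessimism). Start with $R=\mathcal E$. For $k=1,\dots,K$:

1. For each slot $s$, let $m_s=\max_{a\in R}L(a,s)$, attained by item $b_s$.
2. Find a distribution $x$ over slots that maximizes
$$\inf_{q\in\mathcal P}\ \frac{\sum_s x_s m_s/q_s}{\max_s m_s/q_s}.\tag{2}$$
If all $m_s$ are zero, take any $x$.
3. Draw $s\sim x$, place $\hat a_k=b_s$ at position $k$, and remove it from $R$.

The algorithm uses neither the weights nor the form of the value. When $\mathcal P=\{p\}$, it sorts items by LCBs, as in [5].

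If some items appear in several slots, we can first shrink $\mathcal P$ to

$$\hat{\mathcal P}=\{q\in\mathcal P:\ L(a,s)/q_s\le U(a,t)/q_t\ \text{ for all } a,s,t\}.$$

Step 2 is cheap when the set is defined by bounds on ratios $q_s/q_t$ that keep all ratios bounded. This holds for the sets in Sections 5.1–5.3 and their shrunken versions. Such bounds are difference constraints on $\log q$. Shortest paths therefore give $z^s_t=\min_q q_s/q_t$, and for each $s$ one vector $q$ attains these minima for all $t$. Then (2) equals $\min_{s:m_s>0}\sum_t x_tm_tz^s_t/m_s$, and Step 2 is a linear program in $S+1$ variables.

## 5 Structured Ambiguity

The performance of Algorithm 1 depends on $\mathcal P$ through one number. We define the *ambiguity number* as

$$N(\mathcal P)=\sup\ \sum_{j=1}^J\ \max_{s\in[S]}\ \frac{v_j/p^j_s}{\sum_{i=1}^J v_i/p^i_s},\tag{3}$$

where the supremum is over finite families $p^1,\dots,p^J\in\mathcal P$ and weights $v_1,\dots,v_J>0$. It lies in $[1,S]$, and equals $1$ when $p$ is known up to scale. Section 6 shows that the optimal fraction is $1/N(\mathcal P)$. Here we evaluate it in four cases, with proofs in Appendix A. Throughout, $\kappa>1$.

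### 5.1 Monotone Position Bias

Let $\mathcal P_\kappa=\{p\in(0,1]^K: p_1\ge\dots\ge p_K\ge p_1/\kappa\}$.

**Proposition 1** (Monotone bias). *We have $N(\mathcal P_\kappa)=N_K(\kappa)$, where*

$$N_K(\kappa)=\frac{K(1-\kappa^{-1/K})}{1-1/\kappa}\le\frac{\log\kappa}{1-1/\kappa}.$$

The bound is the limit as $K\to\infty$. The parameter $\kappa$ need not be known in advance. When the LCBs hold, $p_K\ge L(a,K)$ for every $a$. So $\kappa=1/\max_aL(a,K)$ is valid whenever it is finite.

### 5.2 Unknown Click Model

Suppose that the log contains $M$ distinct lists, and let a slot be a pair of a list and a position. Let $\mathcal P_{\kappa,M}$ contain all vectors that are nonincreasing along each list and satisfy $\max_sp_s\le\kappa\min_sp_s$. Examination may now depend on the whole list. This covers the CM, DCM, and PBM at once, provided that every examination probability is at least $1/\kappa$.

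**Proposition 2** (Unknown click model). *Let $g=1+(\kappa-1)/M$. Then*

$$N(\mathcal P_{\kappa,M})=\frac{MK(1-g^{-1/K})}{1-1/\kappa}\le\frac{M\log g}{1-1/\kappa}.$$

### 5.3 Estimated Position Bias

A small swap experiment gives an interval for the ratio of each two adjacent examination probabilities.

**Proposition 3** (Interval estimates). *Let $\mathcal P=\{p\in(0,1]^K:\alpha_k\le p_k/p_{k+1}\le r_k\alpha_k\text{ for all }k<K\}$, where $\alpha_k>0$ and $r_k>1$. Then*

$$N(\mathcal P)=1+\sum_{k=1}^{K-1}\frac{\sqrt{r_k}-1}{\sqrt{r_k}+1}.$$

The uncertainty in $p_1/p_K$ is the product of the $r_k$, yet their costs only add. This formula is the magnitude of a finite subset of the line [13].

### 5.4 Power-Law Position Bias

Simulations often use $p_k=k^{-\eta}$ [9]. For $\eta\in[0,1]$, these curves lie in $\mathcal P_\kappa$ with $\kappa=K$, whose ambiguity number is of order $\log K$. Knowing the shape reduces this to its square root.

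**Proposition 4** (Power laws). *Let $K\ge3$ and $\mathcal P=\{(k^{-\eta})_{k\in[K]}:\eta\in[0,1]\}$. Then $\frac14\sqrt{\log K}\le N(\mathcal P)\le4\sqrt{\log K}$.*

## 6 Analysis

We first bound the value of Algorithm 1 and show that the bound is optimal. We then turn to expected clicks in the PBM, and finally to rankers that do not randomize. The proofs are in Appendix B.

**Lemma 5** (Concentration of click rates). *With probability at least $1-\delta$, we have $|\hat\mu_{a,s}-p_s\theta_a|\le c(a,s)$ for all $a,s$ with $n_{a,s}>0$.*

We call this the *good event*. The next lemma shows that one lottery serves all candidate biases.

**Lemma 6** (Value of the lottery). *For every finite nonempty $\mathcal M\subset[0,\infty)^S$, there is a distribution $x$ on $\mathcal M$ such that*

$$\sum_{m\in\mathcal M}x_m\langle m,1/q\rangle\ \ge\ \frac1{N(\mathcal P)}\max_{m\in\mathcal M}\langle m,1/q\rangle\qquad\text{for all }q\in\mathcal P.$$

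**Theorem 7** (Value of acting with randomized pessimism). *On the good event, for every value in (1) and every list $A$, the output of Algorithm 1 satisfies*

$$\mathbb E\big[V(\hat A)\big]\ \ge\ \frac1{N(\mathcal P)}\left(V(A)-2\sum_{k=1}^K\omega_k\min_s\frac{c(a_k,s)}{p_s}\right).\tag{4}$$

*The expectation is over the draws of the algorithm. The set $\mathcal P$ may depend on the log, provided that it contains $p$ on the good event.*

As in [5], only the items of the comparator $A$ need to be logged often, and each may stay in a single slot. The fraction does not depend on the number of items.

**Theorem 8** (Optimality). *Fix $\mathcal P$, $\varepsilon>0$, and a value in (1) with fixed weights, $K_+$ of which are positive. Suppose that the log shows each item in at most one slot, and at least $K_+$ distinct items in each slot. Then there are finitely many models $(p,\theta)$ with $p\in\mathcal P$ such that, for any $n$, every algorithm has*

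$$\mathbb E\big[V(\hat A)\big]\le\left(\frac1{N(\mathcal P)}+\varepsilon\right)V(A_*)$$

*in at least one of them.*

When slots are positions, any $K$ disjoint lists form such a log. In Section 5.2, each slot holds one item, so the theorem gives optimality for the value of the top position.

Theorem 8 does not cover expected clicks in the PBM, because the weights $\omega=p$ change with the model. We treat this case next, and also allow the log to identify part of the bias. Call two positions *$\varepsilon$-linked* if some item has $U\le e^{\varepsilon}L$ at both. For a fixed logging policy and $\varepsilon>0$, these links converge to the graph of Chen et al. [3], built from the items with $\theta_a>0$.

**Theorem 9** (Price of a disconnected log). *Let $V$ be the expected number of clicks in the PBM, and let $\mathcal P=\mathcal P_\kappa$.*

*(i) On the good event, $p\in\hat{\mathcal P}$. If the graph of $\varepsilon$-links has $C$ components, then $N(\hat{\mathcal P})\le e^{2K\varepsilon}N_C(\kappa)$.*

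*(ii) For every $C\le K$, there are a logging policy that covers all items and $C$ models, each with $C$ components in the limiting graph, such that for any $n$ every algorithm has*

$$\mathbb E\big[V(\hat A)\big]\le\frac K{K-C+1}\cdot\frac{V(A_*)}{N_C(\kappa)}$$

*in at least one of them.*

So for long lists, the optimal fraction with $C$ components is exactly $1/N_C(\kappa)=\frac1C\sum_{d=0}^{C-1}\kappa^{-d/C}$. It equals $1$ for a connected graph and $(1+\kappa^{-1/2})/2$ for two components. Taking $C=\lceil\sqrt K\rceil$ in (ii) and using Proposition 1, the optimal fraction over all logs tends to

$$\frac{1-1/\kappa}{\log\kappa}\qquad\text{as }K\to\infty.$$

**Theorem 10** (Price of not randomizing). *Let $V$ be the expected number of clicks in the PBM, with $p\in\mathcal P_\kappa$ and $K\ge2$.*

*(i) On the good event, a deterministic algorithm satisfies (4) with $3\sqrt\kappa$ in place of $N(\mathcal P)$.*

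*(ii) Let $\kappa\ge4$ and $K\ge1+\lceil\log_2\sqrt\kappa\rceil$. There is a click distribution on a single logged list such that every list $A$ has $V(A)\le6\kappa^{-1/2}V(A_*)$ in some model generating that distribution.*

*(iii) Fix a guess $\hat p\in(0,1]^K$ and $\varepsilon>0$. Suppose that a rule sorts items by an index which, for an item logged only at position $k$, converges to its click probability divided by $\hat p_k$. On some instance with all items covered, its limiting value is at most $(1+\varepsilon)\kappa^{-1+1/K}V(A_*)$.*

Part (ii) is stated for lists because an algorithm could extract random bits from click noise. It shows that no single list can be certified beyond order $\kappa^{-1/2}$, even from exact click probabilities. Part (iii) applies to ranking by LCBs as in [5] when a guess replaces the known bias. The table evaluates our formulas for $K=10$ and unlimited data.

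| Worst-case fraction of optimal clicks | $\kappa=2$ | $\kappa=10$ | $\kappa=100$ |
|---|---|---|---|
| Sorting with any fixed guess (upper bound) | 0.54 | 0.13 | 0.02 |
| Algorithm 1, any log (lower bound) | 0.74 | 0.43 | 0.26 |
| Algorithm 1, two components (lower bound) | 0.85 | 0.65 | 0.55 |

## 7 Conclusions

We determine how much of the optimal value an off-policy ranker can secure when the log does not identify the position bias. The answer is the inverse of the ambiguity number, and a sequence of lotteries over LCBs attains it. Lemma 6 also applies to feature-based rankers. For an additive metric with fixed weights, the propensity-weighted objective of a ranker is $\langle m,1/p\rangle$, where $m\ge0$ is computed from the log. So a mixture over any finite class attains a fraction $1/N(\mathcal P)$ of the best such objective in the class.

Several questions remain. For expected clicks at finite $K$, our bounds differ by the factor $K/(K-C+1)$. We have not optimized the sampling term in (4). Our guarantees are worst-case and relative to the best covered list, so they do not promise an improvement over the logging policy. Performance on real logs remains to be tested.

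## A Proofs of Ambiguity Numbers

For a family $(p^j,v_j)_{j\in[J]}$ in (3), write

$$W_s=\sum_j\frac{v_j}{p^j_s},\qquad Q_s(j)=\frac{v_j/p^j_s}{W_s},\qquad\beta_j=\max_sQ_s(j).$$

Each $Q_s$ is a distribution on $[J]$, and $N(\mathcal P)=\sup\sum_j\beta_j$. The definition makes sense for any set of positive vectors. Rescaling one vector does not change it, since the factor can be absorbed in $v_j$. Rescaling one coordinate of all vectors does not change it either, since the factor cancels in $Q_s$.

**Proof of Propositions 1 and 2.** Proposition 1 is the case $M=1$. For a slot $s=(i,k)$, let $z^s$ equal $1$ on the slots $(i,k')$ with $k'\ge k$, and $1/\kappa$ elsewhere. Every $p\in\mathcal P_{\kappa,M}$ satisfies $p_s/p_t\ge z^s_t$ for all $s,t$. For a nonzero vector $u\ge0$, define

$$D(u)=\sum_t\frac{u_t}{\sum_su_sz^s_t},$$

which is the diversity of order zero in [11, 12].

Given a family, let $s(j)$ attain $\beta_j$, and put $u_s=\sum_{j:s(j)=s}v_j/p^j_s$. Then $W_t\ge\sum_su_sz^s_t$, so $\sum_j\beta_j=\sum_tu_t/W_t\le D(u)$. Conversely, take any positive $u$. The vectors $p^s=1/(\kappa z^s)$ lie in $\mathcal P_{\kappa,M}$, and with $v_s=u_s/\kappa$ they give $\sum_s\beta_s\ge\sum_sQ_s(s)=D(u)$.

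It remains to maximize $D$. Normalize $\sum_su_s=1$, and for $0\le k\le K$ let

$$G_{i,k}=\frac1\kappa+\Big(1-\frac1\kappa\Big)\sum_{l\le k}u_{i,l}.$$

For $k\ge1$, this is the denominator in $D$ at slot $(i,k)$. Hence

$$\Big(1-\frac1\kappa\Big)D(u)=\sum_{i=1}^M\sum_{k=1}^K\Big(1-\frac{G_{i,k-1}}{G_{i,k}}\Big).$$

The product of these $MK$ ratios is $\prod_i(\kappa G_{i,K})^{-1}$. The numbers $\kappa G_{i,K}$ have mean $g$, so this product is at least $g^{-M}$ by the AM–GM inequality. By the same inequality, the ratios sum to at least $MKg^{-1/K}$. Equality holds for $G_{i,k}=g^{k/K}/\kappa$, which comes from a positive $u$ with sum one. Finally, $K(1-g^{-1/K})\le\log g$ because $1-e^{-y}\le y$. ∎

**Proof of Proposition 3.** For any family, $\beta_j\le Q_1(j)+\sum_{k<K}(Q_{k+1}(j)-Q_k(j))^+$. Fix $k$ and write $r=r_k$. The ratio $f=Q_{k+1}/Q_k$ has mean one under $Q_k$, and takes values in an interval $[y,ry]$. Bounding $(f-1)^+$ by its chord on this interval gives

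$$\sum_j(Q_{k+1}(j)-Q_k(j))^+\le\frac{(1-y)(ry-1)}{y(r-1)}=\frac{r+1-ry-1/y}{r-1}\le\frac{\sqrt r-1}{\sqrt r+1}.$$

This is a classical estimate, with the same constant as in Birkhoff's theorem [2]. Summing over $k$ proves the upper bound.

For the lower bound, we use the weights of [13]. Put $z_k=r_k^{-1/2}$ for $1\le k<K$, and $z_0=z_K=0$. Rescale the coordinates so that the $k$-th interval becomes $[z_k,1/z_k]$. For $j\in[K]$, take

$$\frac1{p^j_k}=\prod_{\min(j,k)\le i<\max(j,k)}z_i,\qquad v_j=\frac1{1+z_{j-1}}+\frac1{1+z_j}-1>0.$$

These vectors satisfy the ratio constraints. Induction on $k$ gives $\sum_{j\le k}v_j/p^j_k=1/(1+z_k)$, and symmetrically $\sum_{j\ge k}v_j/p^j_k=1/(1+z_{k-1})$. Adding these and subtracting $v_k$ gives $W_k=1$. So $\beta_j\ge Q_j(j)=v_j$, and $\sum_jv_j=1+\sum_{k=1}^{K-1}(1-z_k)/(1+z_k)$. ∎

**Proof of Proposition 4.** Let $h=\log K\ge1$. Given a family with exponents $\eta_j$, put $\psi(u)=\log\sum_jv_je^{\eta_ju}$ and $\tilde Q_u(j)=v_je^{\eta_ju-\psi(u)}$. Then $Q_k=\tilde Q_{\log k}$, the function $\psi$ is convex, and $0\le\psi'\le1$.

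Split $[0,h]$ into $T=\lceil\sqrt h\rceil$ intervals, on each of which $u/h+\psi'(u)$ increases by at most $2/T$. By the AM–GM inequality, each interval $[u_0,u_1]$ satisfies

$$(u_1-u_0)(\psi'(u_1)-\psi'(u_0))\le h/T^2\le1.$$

A convex function lies below its chord by at most a quarter of this product. Hence $\tilde Q_u(j)\le e^{1/4}\max\{\tilde Q_{u_0}(j),\tilde Q_{u_1}(j)\}$ on the interval. There are $T+1$ endpoints, so $\sum_j\beta_j\le e^{1/4}(T+1)\le4\sqrt h$.

For the lower bound, let $T=\lfloor\sqrt h\rfloor$. For $j=0,\dots,T$, take $\eta_j=j/T$, $v_j=2^{-j^2/2}$, and the position $k_j=2^{Tj}\le K$. Then $Q_{k_j}(i)$ is proportional to $2^{-(i-j)^2/2}$. Since $\sum_{d\in\mathbb Z}2^{-d^2/2}<4$, every $\beta_j$ exceeds $1/4$. Their sum is at least $(T+1)/4\ge\sqrt h/4$. ∎

## B Proofs of Randomized Pessimism

We write $N=N(\mathcal P)$ and keep the notation of Appendix A. In all lower bounds, clicks are independent. Models with the same click probabilities on logged impressions then generate the same distribution of logs, and hence of $\hat A$.

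**Proof of Lemma 5.** An item appears at most once per round. Given the lists and slots, $\hat\mu_{a,s}$ is thus an average of $n_{a,s}$ independent Bernoulli variables with mean $p_s\theta_a$. Apply Hoeffding's inequality and a union bound over the $S|\mathcal E|$ pairs. ∎

**Proof of Lemma 6.** The claim is trivial if $\mathcal M=\{0\}$. Otherwise, $F(q)=\max_m\langle m,1/q\rangle$ is positive. For each $q$, the distributions $x$ that satisfy the inequality form a closed subset of a simplex. By compactness, it suffices to treat finitely many vectors $p^1,\dots,p^J\in\mathcal P$. By the minimax theorem, it then suffices to show, for every distribution $y$ on $[J]$, that

$$\gamma:=\max_{m\in\mathcal M}\sum_jy_j\frac{\langle m,1/p^j\rangle}{F(p^j)}\ge\frac1N.$$

Discard the indices with $y_j=0$, and put $v_j=y_j/F(p^j)$. Then $\gamma=\max_m\langle m,W\rangle$. Since $v_j/p^j\le\beta_jW$ coordinatewise and every $m$ is nonnegative,

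$$y_j=\max_m\langle m,v_j/p^j\rangle\le\beta_j\gamma.$$

Summing over $j$ gives $1\le N\gamma$. ∎

**Proof of Theorem 7.** Let $\ell_a=\max_sL(a,s)/p_s$, the LCB that we could compute if $p$ were known. On the good event,

$$\theta_a-2\min_s\frac{c(a,s)}{p_s}\le\ell_a\le\theta_a.\tag{5}$$

Let $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$ be these numbers in sorted order. At step $k$, only $k-1$ items have been removed, so $\max_sm_s/p_s=\max_{a\in R}\ell_a\ge\ell_{(k)}$. Moreover, $\theta_{b_s}\ge m_s/p_s$ for every $s$. Apply Lemma 6 to the vectors $m_se_s$, where $e_s$ is the $s$-th unit vector. It shows that the maximum of (2) is at least $1/N$. Since $p\in\mathcal P$,

$$\mathbb E[\theta_{\hat a_k}\mid\hat a_1,\dots,\hat a_{k-1}]\ge\ell_{(k)}/N.\tag{6}$$

This also holds when all $m_s$ are zero, because then $\ell_{(k)}=0$.

Let $V_\ell$ be the value with $\ell$ in place of $\theta$. In both cases of (1), it is maximized by the top $K$ items in sorted order. For the product, this follows from monotonicity and the exchange identity

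$$(1-\omega x)(1-\omega'y)-(1-\omega y)(1-\omega'x)=-(\omega-\omega')(x-y).$$

For the sum, (6) directly gives $\mathbb E[V(\hat A)]\ge\max_AV_\ell(A)/N$. For the product, we apply (6) for $k=K,\dots,1$ and obtain

$$\mathbb E[V(\hat A)]\ge\phi(1/N),\qquad\text{where}\quad\phi(t)=1-\prod_k(1-t\omega_k\ell_{(k)}).$$

The function $\phi$ is concave on $[0,1]$ and $\phi(0)=0$. So $\phi(1/N)\ge\phi(1)/N=\max_AV_\ell(A)/N$.

Finally, the derivative of either value with respect to $\theta_{a_k}$ lies in $[0,\omega_k]$. Hence $V_\ell(A)\ge V(A)-\sum_k\omega_k(\theta_{a_k}-\ell_{a_k})$, and (5) gives (4). The argument is for a fixed log, so it allows $\mathcal P$ to depend on the log. ∎

**Proof of Theorem 8.** Choose a family in (3) such that $B=\sum_j\beta_j$ satisfies $1/B<1/N+\varepsilon$. For a small $\tau>0$, model $j$ has examination probabilities $p^j$ and

$$\theta^j_a=\frac{\tau}{p^j_sW_s}\qquad\text{for each item $a$ shown in slot $s$.}$$

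Items that are never shown have attraction zero. The click probability in slot $s$ is $\tau/W_s$ in every model, so $\hat A$ has the same distribution in all of them.

Let $V^j$ be the value in model $j$, and $\Omega=\sum_k\omega_k$. Every item satisfies $\sum_jv_j\theta^j_a\le\tau$. The product in (1) is at most the sum, so in both cases

$$\sum_jv_j\,\mathbb E[V^j(\hat A)]\le\tau\Omega.$$

In model $j$, at least $K_+$ items have attraction $\tau\beta_j/v_j$, namely those in the slot that attains $\beta_j$. The two values in (1) agree to first order as $\tau\to0$. Therefore

$$\sum_jv_j\max_AV^j(A)\ge(1-o(1))\,\tau\Omega B.$$

So some model has ratio at most $(1+o(1))/B$. This is below $1/N+\varepsilon$ for a small $\tau$ that depends on neither $n$ nor the algorithm. ∎

**Proof of Theorem 9.** *(i)* On the good event, $L(a,k)/p_k\le\theta_a\le U(a,k')/p_{k'}$, so $p\in\hat{\mathcal P}$. If item $a$ links $k$ and $k'$, then every $q\in\hat{\mathcal P}$ satisfies

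$$\frac{L(a,k)}{U(a,k')}\le\frac{q_k}{q_{k'}}\le\frac{U(a,k)}{L(a,k')},$$

and these endpoints differ by a factor of at most $e^{2\varepsilon}$. Choose one position from each component, and let $\bar k$ be the one chosen for the component of $k$. Multiplying along a path shows that $q_{\bar k}/q_k$ varies over $\hat{\mathcal P}$ by a factor of at most $e^{2K\varepsilon}$. Hence $Q_k(j)\le e^{2K\varepsilon}Q_{\bar k}(j)$ for any family in $\hat{\mathcal P}$. On the $C$ chosen positions, each vector is nonincreasing and falls by a factor of at most $\kappa$. Proposition 1, with $C$ in place of $K$, completes the bound.

*(ii)* Let group $1$ consist of the first $K-C+1$ positions, and let the remaining positions form groups $2,\dots,C$ in order. Each group has $K$ items of its own. The logging policy fills each group with distinct items of that group, uniformly at random.

In model $j\in[C]$, group $i$ has examination probability and item attraction

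$$\big(1,\ \kappa^{-1-i/C}\big)\ \text{ if } i\le j,\qquad\big(1/\kappa,\ \kappa^{-i/C}\big)\ \text{ if } i>j.\tag{7}$$

The click probabilities are positive and do not depend on $j$. The components of the limiting graph are the groups. Along the cyclic order $j+1,\dots,C,1,\dots,j$, the attraction falls by a factor of $\kappa^{1/C}$ at each step. So if $\theta^j_{\max}$ is the largest attraction in model $j$, every item $a$ satisfies

$$\frac1C\sum_{j=1}^C\frac{\theta^j_a}{\theta^j_{\max}}=\frac1C\sum_{d=0}^{C-1}\kappa^{-d/C}=\frac1{N_C(\kappa)}.$$

We have $V^j(A)\le\sum_k\theta^j_{a_k}$ for every list, and $\max_AV^j(A)\ge(K-C+1)\theta^j_{\max}$. Averaging the ratio over $j$ proves the claim. ∎

**Proof of Theorem 10.** *(i)* Add a virtual position with $p_{K+1}=p_1/\kappa$ and $L(a,K+1)=L(a,1)/\kappa$. The extended vector $p$ is nonincreasing, $L(a,k)\le p_k\theta_a$ still holds, and $\ell_a=\max_{2\le k\le K+1}L(a,k)/p_k$. Below, position indices in $L$ range over $2,\dots,K+1$.

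The algorithm fills positions $2i-1$ and $2i$ for $i=1,\dots,\lfloor K/2\rfloor$. Let $R$ be the set of unplaced items, and let $m=\max_{a\in R,k}L(a,k)$, attained by item $b$. Let $k'$ be the largest index at which some $a'\in R$ has $L(a',k')\ge m/\sqrt\kappa$. Place $a'$ and then $b$, using any other item in the second place if $b=a'$. If $K$ is odd, the last item is arbitrary.

Write $\ell^*=\max_{a\in R}\ell_a=L(a^*,k^*)/p_{k^*}$. There are two cases.

- If $L(a^*,k^*)\ge m/\sqrt\kappa$, then $k^*\le k'$. So $\theta_{a'}\ge m/(\sqrt\kappa\,p_{k'})\ge\ell^*/\sqrt\kappa$.
- Otherwise, $p_1\ell^*\le\kappa L(a^*,k^*)<\sqrt\kappa\,m\le\sqrt\kappa\,p_2\theta_b$.

Let $x$ and $y$ be the attractions of the two placed items. In both cases, including when $b=a'$,

$$p_1x+p_2y\ge p_1\ell^*/\sqrt\kappa\ge p_1\ell_{(2i-1)}/\sqrt\kappa.$$

For $i=1$, this gives $p_1\ell_{(1)}\le\sqrt\kappa\,V(\hat A)$. For every $i$, it gives $x+y\ge\ell_{(2i-1)}/\sqrt\kappa$, and the pair contributes at least $p_{2i}(x+y)$ to $V(\hat A)$. Therefore

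$$\sum_{k=2}^Kp_k\ell_{(k)}\le2\sum_{i\le K/2}p_{2i}\,\ell_{(2i-1)}\le2\sqrt\kappa\,V(\hat A).$$

Thus $\max_AV_\ell(A)\le3\sqrt\kappa\,V(\hat A)$, and we conclude as in Theorem 7.

*(ii)* Let $h=\sqrt\kappa\ge2$ and $C=\lceil\log_2h\rceil$, so that $\sqrt2\le h^{1/C}\le2$. The logged list has item $i\in[C]$ at position $i+1$, and all other items have attraction zero. Model $j\in[C]$ has $p_1=1$, $p_k=1/h$ for $2\le k\le j+1$, and $p_k=1/\kappa$ afterwards. The attraction of item $i$ is given by (7) with $h$ in place of $\kappa$. Its click probability is $\kappa^{-1}h^{-i/C}$ in every model.

Given a list $A$, choose model $j=i$ if its top item is $i\in[C]$, and any model otherwise. The top item has attraction at most $h^{-1+1/C}\theta^j_{\max}\le2\theta^j_{\max}/h$. The other positions contribute at most

$$\frac{\theta^j_{\max}}h\sum_{d\ge0}h^{-d/C}\le\frac{\theta^j_{\max}}{h(1-2^{-1/2})}<\frac{4\theta^j_{\max}}h.$$

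The claim follows because $V(A_*)\ge\theta^j_{\max}$.

*(iii)* Log $K$ disjoint lists equally often, and fix two positions $s\ne t$. For a small $\tau>0$, give click probability $(1+\varepsilon)\tau\hat p_s$ to the items at $s$, $\tau\hat p_t$ to the items at $t$, and zero to the rest. In the limit, the rule returns the $K$ items logged at $s$. The ratio of its value to that of the $K$ items logged at $t$ is

$$(1+\varepsilon)\,\frac{\hat p_s\,p_t}{\hat p_t\,p_s}.$$

For $(s,t)=(k,k+1)$ with $k<K$, let $p$ equal $1$ up to position $k$ and $1/\kappa$ afterwards. For $(s,t)=(K,1)$, let $p$ be constant. The product of these $K$ ratios is $(1+\varepsilon)^K\kappa^{-(K-1)}$, so one of them is at most $(1+\varepsilon)\kappa^{-1+1/K}$. ∎
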